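# Universality of Input-Convex Networks on Sets of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-convex networks are universal for convex functions, and DeepSets is universal for permutation-invariant functions. We determine whether a network with both constraints built into its layers is universal for functions with both properties. With entrywise activations it is not. No choice of width, depth, or activation approximates the sum of the two largest of four numbers, and universality on $n$ points requires hidden tensors of order at least $n-\lceil\sqrt n\rceil$. With maxout activations, order one is enough: a single network with mean pooling approximates a continuous convex target on sets of all sizes at once. The price is depth. For Lipschitz targets and points in $\mathbb R^d$, the optimal error with $L$ pooling layers has order $L^{-1/2}$ when $d\le3$, and order $L^{-2/d}$ up to one logarithmic factor when $d\ge4$.

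## 1 Introduction

Many functions that one would like to learn are convex and indifferent to the order of their arguments. Examples include convex law-invariant risk measures, symmetric norms, and potentials of optimal transport maps between exchangeable distributions. Often they are defined for any number of arguments. Each of the two properties has a standard architecture: input-convex neural networks (ICNNs) [1] use nonnegative weights, and DeepSets [28] uses weight sharing and pooling. Combining them gives layers of the form

$$
z_i\;\leftarrow\;\phi\Big(Az_i+B\,\frac1n\sum_{j=1}^n z_j+Cx_i+b\Big),\qquad A,B\ge0,\tag{1}
$$

where $x_1,\dots,x_n$ are the inputs and $\phi$ is convex and nondecreasing. After a final average, such a network is convex and invariant for every $n$, and its cost is linear in $n$. It is natural to ask whether anything has been lost.

> *Can a network that is convex and permutation invariant by construction approximate every convex invariant function?*

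Neither of the two known universality proofs applies. The proof for ICNNs writes the target as a maximum of affine functions. These are not invariant, and symmetrizing them fixes $n$ and takes $n!$ copies. The proof for DeepSets uses products and differences of features, which destroy convexity. To our knowledge, the question was open for layers such as (1) even when $n$ is fixed. Across sizes, it is closely tied to a question of Levin and Chandrasekaran [18], who asked for a systematic way to approximate convex objects defined in every dimension by a single finitely parametrized conic description.

**Main contributions.** The answer depends on the activation and on the depth.

- (***An obstruction***) With entrywise activations, the networks (1) are not universal for any $n\ge4$. Higher-order layers do not repair this unless their order is at least $n-\lceil\sqrt n\rceil$. Order $n-1$ already permits averaging over the whole group.
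- (***Universality***) If $\phi$ takes maxima across channels, the networks (1) are universal, both for each fixed size and uniformly over all sizes. This also answers the question of [18] for continuous convex functions of empirical measures.
- (***Optimal depth***) One pooling layer suffices for unconstrained DeepSets, but no bounded number suffices here. We determine the optimal exponent of the error in every dimension $d$. For example, approximating the mean of the top quartile within $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ pooling layers.

**Outline.** Section 2 defines the target functions. Section 3 presents the obstruction, and Section 4 presents the universal architecture and its optimal depth. Section 5 lists what remains open. Proofs are in the appendices.

### 1.1 Related work

**Convex networks.** Without symmetry, ICNNs are universal [7, 16], although there are limits on what they represent exactly at a given size or depth [3, 12]. Maxout units [15] were used for convex approximation in [26]. Symmetric convex models have been developed for elastic energies and convex bodies in a fixed dimension [13, 14, 21], where symmetrizing over a small group is affordable.

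**Invariant networks.** DeepSets is universal at a fixed size [28]. With mean pooling it is also universal across sizes [5, 27]. We use the formulation of [19, 27], in which a model for all sizes is one function on a Wasserstein space and approximation is uniform on compact subsets. Higher-order layers and $k$-ary pooling are studied in [20, 22]. The approximants in these works need not be convex.

**Techniques.** The representation of convex law-invariant functionals by maximal correlations comes from the theory of risk measures [10, 17, 24]. Our network runs the Bellman recursion of a sequential assignment problem [9], and its error is a gap to the fluid relaxation, as in the multisecretary problem [2]. The lower bound is an induction in the style of prover–adversary arguments for lift-and-project rank [6].

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For a closed convex set $D\subseteq\mathbb R^d$ and $p\in[1,\infty)$, let $\mathcal P_p(D)$ be the probability measures on $D$ with finite $p$th moment, with the Wasserstein distance $W_p$. We omit $p$ when $D$ is compact, in which case $\mathcal P(D)$ is compact. The empirical measure of $X=(x_1,\dots,x_n)$ is $\mu_X=\frac1n\sum_i\delta_{x_i}$.

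**Convexity across sizes.** A function of $\mu_X$ is defined for every $n$. It does not change when the points are permuted, or when each point is repeated the same number of times.

**Definition 2.1.** A **convex set functional** is a continuous function $f\colon\mathcal P_p(D)\to\mathbb R$ such that $X\mapsto f(\mu_X)$ is convex on $D^n$ for every $n$.

Convexity here refers to moving the points, and not to mixing measures. Empirical measures are dense, so the uniform distance between continuous functions on $\mathcal P(\mathbb B)$ is their largest discrepancy over inputs of all finite sizes.

**Example 2.2 (Maximal correlation).** For a finitely supported probability measure $\rho$ on $\mathbb R^d$, let

$$
M_\rho(\mu)=\max\{\mathbb E\langle x,\xi\rangle\;:\;x\sim\mu,\ \xi\sim\rho\},
$$

where the maximum is over couplings. The map $X\mapsto M_\rho(\mu_X)$ is a maximum of linear functions. If $\rho$ is supported in $a\mathbb B$, then $M_\rho$ is $a$-Lipschitz for $W_1$. Taking $d=1$ and $\rho=\frac34\delta_0+\frac14\delta_4$ gives the mean of the top quartile, which we denote by $T$. It is also known as the conditional value at risk at level $3/4$.

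## 3 Why do entrywise activations fail?

The obstruction already appears for $d=1$ and a fixed size. It applies to a class much larger than (1).

**Definition 3.1.** An **entrywise convex network of order $k$** on $\mathbb R^n$ has finitely many layers

$$
Z^t=\phi_t(A_tZ^{t-1}+C_tX+b_t)\in\mathbb R^{[n]^k\times[m_t]},\qquad Z^0=0 .
$$

The linear maps $A_t,C_t$ are permutation equivariant, $b_t$ is invariant, and $A_t$ has nonnegative entries. The map $\phi_t$ applies to each entry a convex nondecreasing function $\mathbb R\to\mathbb R$, which may depend on the channel. The output is an invariant nonnegative combination of the last layer plus an invariant affine function of $X$.

The networks (1) with entrywise $\phi$ have order one. Averaging an ICNN over all $k$-tuples of points gives a network of order $k$.

**Theorem 3.2 (Failure of entrywise activations).** *Let $n\ge4$. In each case below there is $c>0$ such that every entrywise convex network of order $k$ is at uniform distance at least $c$ from $f$ on $[-1,1]^n$.*

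1. *$k=1$, and $f$ is the sum of the $j$ largest coordinates, where $2\le j\le n-2$.*
2. *$k<n-\lceil\sqrt n\rceil$, and $f$ is a suitable convex, invariant, piecewise linear function.*

The proof is in Appendix A. The Hessian of such a network is a nonnegative combination of matrices $\nabla u\nabla u^\top$, where $u$ ranges over preactivations. Each $u$ is convex and symmetric in all but $k$ coordinates, so on those coordinates its gradient is sorted in the same order as the input. This restricts the directions in which the network can have a crease.

A maximum of two preactivations $u,u'$ has a crease with normal $\nabla u-\nabla u'$. A difference of sorted vectors is arbitrary, so the obstruction does not apply to maxout units.

## 4 A universal architecture

We consider networks of the form

$$
s_\ell(\mu)=\int\psi_\ell\big(x,s_{\ell-1}(\mu)\big)\,d\mu(x)\quad(\ell=1,\dots,L),\qquad N(\mu)=g\big(s_L(\mu)\big).\tag{2}
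$$

Here $s_0$ is empty and each $s_\ell$ is a vector of arbitrary finite length. We distinguish two classes.

- In $\mathcal C_L$, the function $g$ and each coordinate of each $\psi_\ell$ are real valued, jointly convex, and nondecreasing in the variables $s$.
- In $\mathcal M_L\subseteq\mathcal C_L$, they are maxima of finitely many affine functions with nonnegative coefficients on $s$. We call these **maxout networks**.

The class $\mathcal C_L$ contains every network built from (1) that pools $L$ times, counting the final average, however many layers lie between the poolings. Maxout networks use the layers (1) with $A=0$ and with $\phi$ taking maxima over groups of channels.

### 4.1 Universality

The proofs for Steps 2 and 3 are in Appendix B.

**Step 1 (Convexity and continuity).** Substituting convex functions into the nondecreasing arguments of a convex function preserves convexity. Induction on $\ell$ therefore gives the following.

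**Proposition 4.1.** *Every network in $\mathcal C_L$ is a convex set functional on $\mathcal P(\mathbb B)$. Every network in $\mathcal M_L$ is a Lipschitz convex set functional on $\mathcal P_1(\mathbb R^d)$.*

**Step 2 (Reduction to maximal correlations).** Maximizing a supporting affine function over all rearrangements of the input produces a maximal correlation. By compactness, finitely many of these serve for all sizes.

**Lemma 4.2.** *Let $f$ be a convex set functional on $\mathcal P_p(D)$, and let $Q\subseteq\mathcal P_p(D)$ be compact. On $Q$, the function $f$ is a uniform limit of finite maxima $\max_j(M_{\rho_j}+b_j)$. If $D=\mathbb B$ and $f$ is $1$-Lipschitz for $W_1$, the measures $\rho_j$ can be supported in $\mathbb B$.*

**Step 3 (Universality).** It remains to approximate $M_\rho$. This is an assignment problem, yet a unit in (2) sees only one point at a time. We therefore solve the problem online. Points are drawn from $\mu$ one by one, each is assigned at once to an atom of $\rho$, and a penalty is charged at the end if the atoms were used in the wrong proportions.

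Let $\rho$ have atoms $\xi_1,\dots,\xi_m\in\mathbb B$, and let $\mathcal V$ be the set of convex $1$-Lipschitz functions on $\mathbb B$. For a vector $c$ of $m$ nonnegative integers with sum $\|c\|_1\le L$, define

$$
V_c(\mu)=\begin{cases}
\displaystyle-\sup_{\beta\in\mathcal V}\Big[\frac1L\sum_a c_a\beta(\xi_a)-\int\beta\,d\rho\Big],&\|c\|_1=L,\\[3mm]
\displaystyle\int\max_{a\in[m]}\Big[\frac{\langle x,\xi_a\rangle}{L}+V_{c+e_a}(\mu)\Big]d\mu(x),&\|c\|_1<L.
\end{cases}\tag{3}
$$

The terminal values are constants. Taking $s_\ell=(V_c)_{\|c\|_1=L-\ell}$ for $\ell\ge1$ shows that $V_0\in\mathcal M_L$. For $L\ge2$, put

$$
\Delta_d(L)=\begin{cases}L^{-1/2},&d\le3,\\ L^{-1/2}\log L,&d=4,\\ L^{-2/d},&d\ge5.\end{cases}
$$

Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$.

**Lemma 4.3.** *The network $V_0$ is $1$-Lipschitz on $\mathcal P_1(\mathbb R^d)$. On $\mathcal P(\mathbb B)$ it satisfies $M_\rho-C_d\Delta_d(L)\le V_0\le M_\rho$.*

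**Theorem 4.4 (Universality of maxout networks).** *Let $\varepsilon>0$.*

1. *For every convex set functional $f$ on $\mathcal P_p(D)$ and every compact $Q\subseteq\mathcal P_p(D)$, some maxout network $N$ satisfies $\sup_Q|N-f|\le\varepsilon$.*
2. *Let $f$ be a convex invariant function on an open, convex, permutation-invariant set $U\subseteq\mathbb R^{n\times d}$. For every compact subset of $U$, some maxout network satisfies $|N(\mu_X)-f(X)|\le\varepsilon$ on that subset.*

We record two consequences. The first gives finitely parametrized descriptions of the kind sought in [18]. The second is an equivariant counterpart of the approximation of transport maps in [16].

**Corollary 4.5.**

1. *The approximant in Theorem 4.4(1) is, at each size $n$, the value of a permutation-symmetric linear program with $O(n)$ variables and constraints. One finite list of coefficients specifies these programs for all $n$.*
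2. *Let $P,P'$ be permutation-invariant distributions on $\mathbb R^{n\times d}$ with finite second moments, and suppose that $P$ has a density. Their optimal transport map for the quadratic cost is a $P$-almost everywhere limit of gradients of maxout networks.*

### 4.2 The optimal number of pooling layers

The recursion (3) uses more layers as the accuracy improves. This cannot be avoided, even with unlimited width and arbitrary admissible convex maps between the poolings.

**Theorem 4.6 (Optimal depth).** *Let $L\ge2$, and measure distances uniformly on $\mathcal P(\mathbb B)$.*

1. *Every convex set functional that is $1$-Lipschitz for $W_1$ is within $C_d\Delta_d(L)$ of a network in $\mathcal M_L$.*
2. *There is such a functional whose distance from every network in $\mathcal C_L$ is at least*
$$c_d\max\{L^{-1/2},\ L^{-2/d}/\log L\}.$$
3. *For $d=1$, the distance from the top-quartile mean $T$ to each of $\mathcal M_L$ and $\mathcal C_L$ is $\Theta(L^{-1/2})$.*

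The proof is in Appendix C. For the lower bound, we construct a measure $\mu$ and a random measure $\nu$ such that $N(\mu)\le\mathbb EN(\nu)$ for all $N\in\mathcal C_L$, while a maximal correlation violates this inequality. In the induction, each pooling layer corresponds to revealing one sample from $\nu$. The inequality persists as long as these samples say little about $\nu$. A small probability that $\nu$ is widely spread absorbs the atypical sequences of samples.

## 5 Conclusions and future work

Convexity and permutation invariance can be built into one architecture without losing universality, on sets of all sizes at once. Entrywise activations do not achieve this at any fixed tensor order. Maxout activations achieve it at order one, and repeated pooling is necessary.

Our bounds concern tensor order and depth. We do not optimize width, and the width of our construction can be exponential in a power of $1/\varepsilon$. A logarithmic gap remains in Theorem 4.6 for $d\ge4$. The least universal order for entrywise activations lies between $n-\lceil\sqrt n\rceil$ and $n-1$, and we do not know its exact value. Convex functions of graphs are a natural next case.

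## A Missing proofs from Section 3

Both parts of Theorem 3.2 follow from one local criterion.

**Lemma A.1.** *Fix $X^\circ\in(-1,1)^n$. Let $\mathcal K$ be the set of $w\in\mathbb R^n$ for which some $I\subseteq[n]$ with $|I|\le k$ satisfies*

$$
w_i\le w_j\quad\text{whenever } i,j\notin I\text{ and }x^\circ_i<x^\circ_j .
$$

*Let $\gamma$ be a unit vector such that neither $\gamma$ nor $-\gamma$ lies in $\mathcal K$. Suppose that a continuous function $f$ agrees near $X^\circ$ with an affine function plus $a\langle\gamma,X-X^\circ\rangle_+$, where $a>0$. Then $f$ has positive uniform distance on $[-1,1]^n$ from the class of entrywise convex networks of order $k$.*

*Proof.* The set $\mathcal K$ is a finite union of closed cones. Its intersection with the unit sphere is compact and avoids $\pm\gamma$. Hence there is $\tau>0$ such that $\langle\gamma,w\rangle^2\le(1-\tau)|w|^2$ on $\mathcal K$. The matrix $S=(1-\tau)\mathrm{Id}-\gamma\gamma^\top$ then satisfies

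$$
w^\top Sw\ge0\quad(w\in\mathcal K),\qquad \gamma^\top S\gamma=-\tau .
$$

Choose an open ball $O\subseteq(-1,1)^n$ around $X^\circ$ on which the formula for $f$ holds and all strict inequalities between coordinates of $X^\circ$ persist. Let $\chi\ge0$ be smooth and compactly supported in $O$, with $\chi(X^\circ)>0$. Define

$$
J(F)=\int F\;\operatorname{tr}(S\nabla^2\chi)\,dX .
$$

This linear functional is continuous in the uniform norm. It suffices to show that $J(f)<0$ and that $J(N)\ge0$ for every network $N$.

**The target.** On $O$, the distributional Hessian of $f$ is $a\gamma\gamma^\top$ times surface measure on the hyperplane $H=\{\langle\gamma,X-X^\circ\rangle=0\}$. Thus $J(f)=-a\tau\int_H\chi<0$.

**The networks.** Mollifying the activations preserves convexity, monotonicity, and equivariance. The resulting networks converge to $N$ uniformly on compact sets, so we may assume that all activations are smooth.

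For a unit $z=\phi(u)$,

$$
\nabla^2z=\phi''(u)\,\nabla u\nabla u^\top+\phi'(u)\,\nabla^2u ,
$$

and $\nabla^2u$ is a nonnegative combination of Hessians of earlier units. By induction, $\nabla^2N(X)$ is a nonnegative combination of the matrices $\nabla u(X)\nabla u(X)^\top$.

Let $I$ be the set of entries of the tuple indexing $u$. For $i,j\notin I$, let $X'$ be $X$ with coordinates $i$ and $j$ exchanged. Equivariance gives $u(X')=u(X)$. Since $u$ is convex, we obtain Schur's condition

$$
0\ge\langle\nabla u(X),X'-X\rangle=(x_j-x_i)\big(\partial_iu(X)-\partial_ju(X)\big).
$$

Hence $\nabla u(X)\in\mathcal K$ for $X\in O$, and so $\operatorname{tr}(S\nabla^2N)\ge0$ on $O$. Integration by parts gives $J(N)\ge0$. ∎

### A.1 Proof of Theorem 3.2

**Part 1.** Put $q=n-j$, so that $2\le q\le n-2$. Choose $X^\circ$ with increasing coordinates, all distinct except that $x^\circ_q=x^\circ_{q+1}$. Near $X^\circ$, the function $f$ is linear plus $(x_{q+1}-x_q)_+$, so we take $\gamma=(e_{q+1}-e_q)/\sqrt2$.

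The vector $\gamma$ violates the inequalities defining $\mathcal K$ on the disjoint pairs $(1,q)$ and $(q+1,n)$. The vector $-\gamma$ violates them on the disjoint pairs $(1,q+1)$ and $(q,n)$. One index cannot meet two disjoint pairs, so Lemma A.1 applies.

**Part 2.** Put $q=\lceil\sqrt n\rceil$. As in the extremal example of Erdős and Szekeres [11], arrange $n$ distinct numbers in at most $q$ decreasing blocks, each of length at most $q$, with every block lying above the preceding one. Normalize this sequence to a unit vector $\gamma$. It has no monotone subsequence longer than $q$.

Let $X^\circ$ have strictly increasing coordinates. Every vector in $\mathcal K$ has a nondecreasing subsequence of length $n-k>q$, so $\pm\gamma\notin\mathcal K$. Choose $v$ such that both $v$ and $v+\gamma$ are increasing. Writing $X^\uparrow$ for the increasing rearrangement of $X$, set

$$
f(X)=\max\big\{\langle v,X^\uparrow\rangle,\ \langle v+\gamma,X^\uparrow\rangle-\langle\gamma,X^\circ\rangle\big\}.
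$$

By the rearrangement inequality, each term is a maximum of affine functions over permutations. Thus $f$ is convex and invariant. Near $X^\circ$ it equals $\langle v,X\rangle+\langle\gamma,X-X^\circ\rangle_+$, and Lemma A.1 applies. ∎

## B Missing proofs from Section 4.1

### B.1 Proof of Lemma 4.2

Let $E$ be the closed convex set of $D$-valued functions in $L^p([0,1];\mathbb R^d)$, and put $F(X)=f(\operatorname{law}X)$. This function is continuous because $W_p(\operatorname{law}X,\operatorname{law}Y)\le\|X-Y\|_p$. Step functions on uniform partitions form a dense convex subset of $E$, on which $F$ is convex by hypothesis. Hence $F$ is convex on $E$.

Fix $\varepsilon>0$, a measure $\mu_0\in Q$, and $X_0\in E$ with law $\mu_0$. Let $q$ be the exponent conjugate to $p$. By the Fenchel–Moreau theorem, there are $\xi\in L^q$ and $b\in\mathbb R$ such that

$$
\langle\xi,X\rangle+b\le F(X)\quad(X\in E),\qquad\langle\xi,X_0\rangle+b\ge F(X_0)-\varepsilon .
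$$

The $p$th moments are bounded on $Q$. We can therefore choose $\xi'$ with finitely many values such that $|\langle\xi-\xi',X\rangle|\le\varepsilon$ whenever $\operatorname{law}X\in Q$. Let $\rho$ be the law of $\xi'$.

Every coupling of a measure $\mu\in Q$ with $\rho$ is the law of $(X,\xi')$ for some $X\in E$. Indeed, each level set of $\xi'$ of positive measure is atomless, so it carries a random variable with the required conditional law. It follows that

$$
M_\rho+b\le f+\varepsilon\ \text{ on }Q,\qquad M_\rho(\mu_0)+b\ge f(\mu_0)-2\varepsilon .
$$

By continuity, $M_\rho+b>f-3\varepsilon$ near $\mu_0$. Finitely many such neighborhoods cover $Q$, and the corresponding maximum is within $3\varepsilon$ of $f$.

In the Lipschitz case, take $p=1$. The function $X\mapsto\inf_{Y\in E}\big(F(Y)+\|X-Y\|_1\big)$ is a convex $1$-Lipschitz extension of $F$ to $L^1$. Take $\xi$ to be a subgradient of this extension at $X_0$. Then $\|\xi\|_\infty\le1$, so $\xi'$ can be chosen with values in $\mathbb B$. ∎

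### B.2 Proof of Lemma 4.3

We use the following known bound.

**Proposition B.1** ([4, 8]). *Let $\widehat\rho_L$ be the empirical measure of $L\ge2$ independent samples from $\rho\in\mathcal P(\mathbb B)$. Then*

$$
\mathbb E\sup_{\beta\in\mathcal V}\int\beta\,d(\widehat\rho_L-\rho)\le C_d\Delta_d(L).
$$

It follows from Dudley's entropy integral, since the functions in $\mathcal V$ that vanish at the origin have metric entropy $O_d(t^{-d/2})$ at scale $t$ in the uniform norm.

**Lipschitz bound.** The integrand in (3) is $(1/L)$-Lipschitz in $x$. Hence

$$
|V_c(\mu)-V_c(\mu')|\le\frac{W_1(\mu,\mu')}{L}+\max_a|V_{c+e_a}(\mu)-V_{c+e_a}(\mu')| .
$$

Iterating $L$ times proves the first claim.

**Lower bound.** Let $(x,\xi_a)$ be an optimal coupling of $\mu$ and $\rho$, with $a$ random. Replacing the maximum in (3) by this choice gives

$$
V_c(\mu)\ge\frac{M_\rho(\mu)}L+\sum_a\rho(\{\xi_a\})\,V_{c+e_a}(\mu).
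$$

After $L$ iterations, the terminal vector $c$ counts $L$ independent samples from $\rho$. Proposition B.1 gives $V_0(\mu)\ge M_\rho(\mu)-C_d\Delta_d(L)$.

**Upper bound.** By Kantorovich duality [25], $M_\rho(\mu)$ is the infimum of $\int\alpha\,d\mu+\int\beta\,d\rho$ over continuous functions on $\mathbb B$ with $\alpha(x)+\beta(\xi)\ge\langle x,\xi\rangle$. Replacing $\beta$ by $\sup_{x\in\mathbb B}\big(\langle x,\cdot\rangle-\alpha(x)\big)$, we may assume $\beta\in\mathcal V$. For every such pair, we claim that

$$
V_c(\mu)\le\Big(1-\frac{\|c\|_1}{L}\Big)\int\alpha\,d\mu+\int\beta\,d\rho-\frac1L\sum_ac_a\beta(\xi_a).
$$

This holds by definition when $\|c\|_1=L$. It passes from the vectors $c+e_a$ to $c$ because $\langle x,\xi_a\rangle-\beta(\xi_a)\le\alpha(x)$. Taking $c=0$ and then the infimum gives $V_0\le M_\rho$. ∎

### B.3 Proof of Theorem 4.4

Networks can be run in parallel, so $\mathcal M_L$ is closed under finite maxima and under adding constants. Also $\mathcal M_L\subseteq\mathcal M_{L+1}$, since a layer can copy $s$.

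**Part 1.** By Lemma 4.2, it suffices to approximate one function $M_\rho$ on $Q$. Let $\rho$ be supported in $a\mathbb B$, where $a>0$. The set $Q$ is totally bounded for $W_1$, and compactly supported measures are dense. Hence, for some $R$, every $\mu\in Q$ is within $W_1$-distance $\varepsilon/(4a)$ of $\mathcal P(R\mathbb B)$.

Rescaling Lemma 4.3 gives an $a$-Lipschitz network $N\in\mathcal M_L$ with $|N-M_\rho|\le aRC_d\Delta_d(L)$ on $\mathcal P(R\mathbb B)$. Since $M_\rho$ is also $a$-Lipschitz,

$$
\sup_Q|N-M_\rho|\le\varepsilon/2+aRC_d\Delta_d(L).
$$

This is at most $\varepsilon$ for large $L$.

**Part 2.** At $X_0\in U$, choose a supporting affine function $b+\frac1n\sum_i\langle\xi_i,x_i\rangle$, and let $\rho=\frac1n\sum_i\delta_{\xi_i}$. By Birkhoff's theorem, the doubly stochastic matrices are the convex hull of the permutation matrices. Together with the invariance of $f$, this gives

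$$
f(X)\ge b+\max_\pi\frac1n\sum_i\langle\xi_{\pi(i)},x_i\rangle=b+M_\rho(\mu_X),
$$

with equality at $X_0$. By continuity and compactness, a finite maximum of such functions approximates $f$ on the given compact set. Each of them is approximated by a rescaled network from Lemma 4.3. ∎

### B.4 Proof of Corollary 4.5

**Part 1.** Introduce variables $t$ and $z_{\ell,i}$, and write $\bar z_\ell=\frac1n\sum_iz_{\ell,i}$. Minimize $t$ subject to

$$
z_{\ell,i}\ge\psi_\ell(x_i,\bar z_{\ell-1})\quad(\ell\in[L],\ i\in[n]),\qquad t\ge g(\bar z_L).
$$

Each constraint is a fixed finite list of linear inequalities. By monotonicity, every feasible point has $\bar z_\ell\ge s_\ell(\mu_X)$ and $t\ge N(\mu_X)$. Equality is feasible, so the value is $N(\mu_X)$.

**Part 2.** By Brenier's theorem [25], the optimal map is the $P$-almost everywhere unique gradient $\nabla\Phi$ of a convex function that pushes $P$ to $P'$. For each permutation $\pi$, the gradient of $\Phi\circ\pi$ has the same property. Averaging over $\pi$, we may assume that $\Phi$ is invariant.

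The interior $U$ of its domain has full $P$-measure. Theorem 4.4(2) gives networks converging to $\Phi$ locally uniformly on $U$. Gradients of convergent convex functions converge wherever the functions and their limit are differentiable [23, Theorem 24.5], and this holds almost everywhere in $U$. ∎

## C Missing proofs from Section 4.2

Part 1 of Theorem 4.6 follows from Lemmas 4.2 and 4.3, because taking a finite maximum does not increase the uniform error. The rest of this appendix proves the lower bounds.

### C.1 Inequalities satisfied by shallow networks

Fix a finitely supported $\mu\in\mathcal P(\mathbb B)$, and let $\mathcal C_0$ consist of the constants. Say that a finitely supported nonnegative measure $\Pi$ on $\mathcal P(\mathbb B)$ is **$\ell$-dominating** if

$$
\int\big(N(\nu)-N(\mu)\big)\,d\Pi(\nu)\ge0\qquad\text{for all }N\in\mathcal C_\ell .
$$

These measures form a convex cone, and every $\Pi$ is $0$-dominating. A **sampling triple** is a random triple $(x,y,\nu)$ with finitely many values such that $x\sim\mu$ and the conditional law of $y$ given $\nu$ is $\nu$.

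**Lemma C.1.** *Let $(x,y,\nu)$ be a sampling triple with $\mathbb E[y\mid x]=x$. If the conditional law of $\nu$ given each value of $x$ is $(\ell-1)$-dominating, then the law of $\nu$ is $\ell$-dominating.*

*Proof.* Consider a network in $\mathcal C_\ell$. Each coordinate of $s_{\ell-1}$ belongs to $\mathcal C_{\ell-1}$, so $s_{\ell-1}(\mu)\le\mathbb E[s_{\ell-1}(\nu)\mid x]$ coordinatewise. Monotonicity and Jensen's inequality give

$$
\psi_\ell\big(x,s_{\ell-1}(\mu)\big)\le\psi_\ell\big(\mathbb E[y\mid x],\mathbb E[s_{\ell-1}(\nu)\mid x]\big)\le\mathbb E\big[\psi_\ell(y,s_{\ell-1}(\nu))\mid x\big].
$$

Taking expectations yields $s_\ell(\mu)\le\mathbb Es_\ell(\nu)$. Since $g$ is nondecreasing and convex, $N(\mu)\le\mathbb EN(\nu)$. ∎

We next allow a small error in the condition $\mathbb E[y\mid x]=x$. Put $r=1/(4d)$, and fix a regular simplex inscribed in $\mathbb B$. Its inradius is $1/d=4r$. For $v$ in the simplex, let $\omega_v$ be the unique probability measure on its vertices with mean $v$. Write $\omega=\omega_0$.

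From now on, $\mu$ has mean zero and is supported in $r\mathbb B$. Applying Lemma C.1 repeatedly with $\nu\equiv\omega$ and $y\sim\omega_x$ shows that the point mass $\delta_\omega$ is $\ell$-dominating for every $\ell$.

**Lemma C.2.** *Let $(x,y,\nu)$ be a sampling triple in which every value of $\nu$ has mean zero and is supported in $r\mathbb B$. Let $\Pi$ be the law of $\nu$, let $\Pi_x$ be its conditional law given $x$, and put $b_x=\mathbb E[y\mid x]-x$. Suppose that positive numbers $\eta_x$ with mean $\eta=\mathbb E\eta_x$ satisfy*

$$
\eta_x\ge\eta/2,\qquad|b_x|\le r\eta_x .
$$

*If every $\Pi_x+\eta_x\delta_\omega$ is $(\ell-1)$-dominating, then $\Pi+\eta\delta_\omega$ is $\ell$-dominating.*

*Proof.* For $|v|\le4r$, define a measure on pairs $(y,\nu)$ by

$$
G_x(v)=\operatorname{law}\big((y,\nu)\mid x\big)+\eta_x\,\omega_v\otimes\delta_\omega .
$$

It has mass $1+\eta_x$, and its $\nu$-marginal is $\Pi_x+\eta_x\delta_\omega$. We equalize these masses and then choose $v$ to correct the means.

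**Equalizing the masses.** Set

$$
\kappa_x=\min\Big\{1,\frac{1+\eta}{1+\eta_x}\Big\},\qquad t_x=(\eta-\eta_x)_+ .
$$

Then $\kappa_x(1+\eta_x)+t_x=1+\eta$, $\ \kappa_xt_x=t_x$, and $t_x\le\eta_x$. Also $(1-\kappa_x)(1+\eta_x)=(\eta_x-\eta)_+$, which has mean $\mathbb Et_x$. Hence

$$
\Lambda=\frac{\mathbb E[(1-\kappa_x)G_x(0)]}{\mathbb Et_x}
$$

is a probability measure. The mean $\bar y$ of $y$ under $\Lambda$ satisfies $|\bar y|\le r$, since $\omega$ has mean zero. If $\mathbb Et_x=0$, then every $\kappa_x$ equals one, and we omit all terms involving $\Lambda$ or $\bar y$.

**Correcting the means.** Define

$$
v_x=x+\frac{t_x(x-\bar y)-b_x}{\eta_x},\qquad R_x=\kappa_xG_x(v_x)+t_x\Lambda .
$$

This is well defined because $|v_x|\le r+2r+r$. The measure $R_x$ has mass $1+\eta$, and

$$
\int y\,dR_x=\kappa_x(x+b_x+\eta_xv_x)+t_x\bar y=(1+\eta)x .
$$

Its $\nu$-marginal is a nonnegative combination of the measures $\Pi_{x'}+\eta_{x'}\delta_\omega$, so it is $(\ell-1)$-dominating.

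**Checking the joint law.** Averaging over $x\sim\mu$ gives

$$
\mathbb ER_x=\operatorname{law}(y,\nu)+\omega'\otimes\delta_\omega,
$$

where $\omega'$ is a measure of mass $\eta$ on the vertices of the simplex. The integral of $y$ vanishes under both $\mathbb ER_x$ and $\operatorname{law}(y,\nu)$. It therefore vanishes under $\omega'$, which forces $\omega'=\eta\omega$.

Thus drawing $x\sim\mu$ and then a pair from $R_x/(1+\eta)$ produces a sampling triple that satisfies the hypotheses of Lemma C.1. Its last coordinate has law $(\Pi+\eta\delta_\omega)/(1+\eta)$. ∎

### C.2 A hard family of measures

Fix an integer $m\ge1$, and put $K=m^d$ and $h=r/(2m\sqrt d)$. Let $z_1,\dots,z_K$ be a cubic grid with $m$ points per side and spacing $3h$, centered at the origin. Cell $c\in[K]$ consists of the *center* $z_c$ and the two *outer points* $z_c\pm he_1$. All these points lie in $r\mathbb B$, and distinct ones are at distance at least $h$.

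For $\theta\in[-1,1]^K$, define

$$
\nu_\theta=\frac1K\sum_{c=1}^K\Big[\frac{1-\theta_c}{2}\,\delta_{z_c}+\frac{1+\theta_c}{4}\big(\delta_{z_c+he_1}+\delta_{z_c-he_1}\big)\Big].
$$

These measures have mean zero. We take $\mu=\nu_0$.

Fix $\lambda\ge1$ and $0<\sigma\le1/(4\lambda)$. For $u\in[-1,1]^K$, let $\zeta_c\in\{-1,1\}$ be independent signs with means $u_c$. Let $\Pi^u$ be the law of $\nu_\theta$ when $\theta_c=\sigma(\frac12+\zeta_c)$. Finally, put

$$
H_\ell(u)=2\sigma\Big(1+\frac{\lambda^2\sigma^2}{K}\Big)^{\ell}\sum_{c=1}^Ke^{-\lambda(1/2+u_c)} .
$$

**Lemma C.3.** *For all $\ell\ge0$ and $u\in[-1,1]^K$, the measure $\Pi^u+H_\ell(u)\delta_\omega$ is $\ell$-dominating.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Draw $\nu_\theta\sim\Pi^u$ and $y\sim\nu_\theta$. Let $c$ be the cell of $y$, which is uniform and independent of $\theta$. Put $\bar\theta=\sigma(\frac12+u_c)$. Obtain $x$ from $y$ as follows.

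- If $\bar\theta\ge0$ and $y$ is outer, replace it by the center with probability $\bar\theta/(1+\bar\theta)$.
- If $\bar\theta<0$ and $y$ is the center, replace it by a uniformly chosen outer point with probability $|\bar\theta|/(1+|\bar\theta|)$.

When no replacement occurs, $x=y$.

**The conditional laws.** For either sign of $\bar\theta$,

$$
\mathbb P(x\text{ is outer}\mid\theta,c)=\frac12+\frac{\sigma(\zeta_c-u_c)}{2(1+|\bar\theta|)},
$$

and the two outer points are equally likely. Hence $x\sim\mu$. The likelihood of $x$ depends only on $\zeta_c$, so the signs remain independent given $x$. By Bayes' rule, the conditional law of $\nu_\theta$ is $\Pi^{u^x}$, where $u^x$ agrees with $u$ outside coordinate $c$ and

$$
u^x_c=u_c\pm\frac{\sigma(1-u_c^2)}{1+|\bar\theta|}.\tag{4}
$$

The plus sign occurs when $x$ is outer, so the two signs are equally likely.

**The bias.** If $\bar\theta\ge0$ or $x$ is the center, then $b_x=0$. In the remaining case, $y$ is the center with conditional probability $|\bar\theta|$ and equals $x$ otherwise. Using $h\le r$ and $a_+\le e^{\lambda a}$, we get

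$$
|b_x|\le h\sigma\big(-\tfrac12-u_c\big)_+\le r\sigma e^{-\lambda(1/2+u_c)}\le\tfrac r2H_\ell(u).\tag{5}
$$

**The weights.** Set $\eta_x=H_{\ell-1}(u^x)$. By (4), each exponential in $H$ is multiplied by $e^a$ or $e^{-a}$ with probability $1/(2K)$ each, for some $0\le a\le\lambda\sigma\le\frac14$. Otherwise it is unchanged. Since $\cosh a\le1+a^2$ in this range,

$$
\eta=\mathbb E\eta_x\le H_\ell(u),\qquad\eta_x\ge\frac{e^{-1/4}}{1+1/16}\,H_\ell(u)\ge\frac12H_\ell(u).
$$

Together with (5) and the induction hypothesis, these are the hypotheses of Lemma C.2. So $\Pi^u+\eta\delta_\omega$ is $\ell$-dominating. Adding $(H_\ell(u)-\eta)\delta_\omega$ preserves this property. ∎

### C.3 Proof of Theorem 4.6, parts 2 and 3

Take $f=M_\mu$, which is a $1$-Lipschitz convex set functional. Expanding the square in the definition of $W_2$ gives

$$
2\big(f(\mu)-f(\nu)\big)=W_2(\mu,\nu)^2+\int|x|^2\,d(\mu-\nu)(x).
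$$

The total variation distance between $\mu$ and $\nu_\theta$ is $\frac1{2K}\sum_c|\theta_c|$. Their atoms are $h$-separated, so $W_2(\mu,\nu_\theta)^2\ge\frac{h^2}{2K}\sum_c|\theta_c|$. For $\nu=\nu_\theta$, the integral equals $-\frac{h^2}{2K}\sum_c\theta_c$. Therefore

$$
f(\mu)-f(\nu_\theta)\ge\frac{h^2}{4K}\sum_c\big(|\theta_c|-\theta_c\big).
$$

Under $\Pi^0$, each $\theta_c$ equals $-\sigma/2$ or $3\sigma/2$ with equal probability. Hence

$$
\int\big(f(\mu)-f(\nu)\big)\,d\Pi^0(\nu)\ge\frac{h^2\sigma}{8}.\tag{6}
$$

Now choose

$$
\lambda=4\log\frac{32K}{h^2},\qquad\sigma=\min\Big\{\frac1{4\lambda},\ \sqrt{\frac{K}{4\lambda L}}\Big\}.
$$

With $H=H_L(0)$, these choices give

$$
H\le2\sigma K\exp\Big(\frac{\lambda^2\sigma^2L}{K}-\frac\lambda2\Big)\le2\sigma Ke^{-\lambda/4}=\frac{h^2\sigma}{16}\le1 .
$$

Suppose that $N\in\mathcal C_L$ satisfies $|N-f|\le\varepsilon$ on $\mathcal P(\mathbb B)$. We have $f(\omega)\le1$ and $f(\mu)\ge0$. Lemma C.3 and (6) then yield

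$$
0\le\int\big(N(\nu)-N(\mu)\big)\,d(\Pi^0+H\delta_\omega)(\nu)\le-\frac{h^2\sigma}{8}+H+2\varepsilon(1+H).
$$

It follows that

$$
\varepsilon\ge h^2\sigma/64 .\tag{7}
$$

**Part 2.** For $m=1$, the numbers $h$ and $\lambda$ depend only on $d$, and (7) gives $\varepsilon\ge c_dL^{-1/2}$. For $m=\lceil L^{1/d}\rceil$, we have $K\ge L$, so $\sigma=1/(4\lambda)$. Moreover $\lambda\le C_d\log L$ and $h^2\ge c_dL^{-2/d}$. Then (7) gives $\varepsilon\ge c_dL^{-2/d}/\log L$. We take the better of the two choices.

**Part 3.** The upper bound is Lemma 4.3 applied to $T/4$. For the lower bound, take $d=m=1$, so that $\mu=\frac14\delta_{-h}+\frac12\delta_0+\frac14\delta_h$. The monotone coupling is optimal on the line, and therefore

$$
M_\mu(\nu)=\frac h4\big(T(\nu)+T(\nu^-)\big),
$$

where $\nu^-$ is the reflection of $\nu$ about the origin. If $N\in\mathcal C_L$ is within $\varepsilon$ of $T$, then $\frac h4\big(N(\nu)+N(\nu^-)\big)$ belongs to $\mathcal C_L$ and is within $h\varepsilon/2$ of $M_\mu$. By (7), $\varepsilon\ge h\sigma/32\ge c_1L^{-1/2}$. ∎
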